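\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\title{Mode Energies under Changing Noise:\\
A Rank-One Proof of Uniform Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If mode energies are sufficient for a Gaussian regime at every noise
level, why must each mode with a regime-dependent variance be independent
of the others? Hamzi and Owhadi proved this characterization by rational
continuation, an infinite-noise limit and a polynomial calculation in two
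dimensions. We replace those steps with one observation: extra noise on a
single coordinate rescales the corresponding column of the precision
matrix. The resulting proof is self-contained and covers any number of
modes and regimes. For $r$ modes it uses only $r+1$ noise covariances, so
it also gives a finite test of uniform sufficiency. The same identity
yields the extensions to correlated noise and nonzero means, and shows that
the precision contrasts of two distinct covariances span all quadratic
forms.
\end{abstract}

\section{Introduction}
Kernel Mode Decomposition represents a signal through modes, which are often
summarized by their energies. Squaring a mode coordinate discards its sign,
and relative signs can carry evidence about the regime that generated the
signal. Whether they do depends on the measurement noise as well as on the
regime laws.

In their work on stochastic Kernel Mode Decomposition, Hamzi and Owhadi
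\cite{HO} determine the centered Gaussian families for which nothing is
lost as the coordinate noise variances range over an open set. Their main
characterization \cite[Theorem~4.1]{HO} says that such regimes can differ
only in the variances of isolated coordinates. This note gives a simpler
proof of that theorem.

\subsection{The question and contributions}
At a single noise level, sufficiency is a condition on precision matrices.
The task is to turn this condition, imposed at many noise levels, into a
statement about covariances. We show that the required block form is
already visible in the precisions at one level, and then invert it.

\begin{enumerate}[leftmargin=*,itemsep=4pt]
\item \textbf{A direct proof of the characterization
(Section~\ref{sec:main}).}
Theorem~\ref{thm:main} is the full four-way equivalence of \cite{HO}. The
only matrix calculation in its proof is the one-line identity
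\eqref{eq:column}. Corollary~\ref{cor:finite} records that the open set can
be replaced by $r+1$ points.
\item \textbf{The companion results from the same identity
(Sections~\ref{sec:extensions} and~\ref{sec:span}).}
Corollaries~\ref{cor:correlated} and~\ref{cor:means} and
Theorem~\ref{thm:span} recover Corollaries~4.2 and~4.3 and Theorem~4.4 of
\cite{HO}. The main proof does not depend on them.
\end{enumerate}

\subsection{Relation to existing work}
The only earlier proof known to us is the one in \cite{HO}. It extends the
equality of off-diagonal precision entries from the open set to the whole
positive orthant, using their rationality. It then sends all but two noise
variances to infinity, identifies the limit by a Schur complement, inverts
the resulting $2\times2$ matrices and compares coefficients in a polynomial
identity. Apart from Corollary~\ref{cor:finite}, all the numbered
statements below come from that paper. So does the sign-change argument of
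Lemma~\ref{lem:sign}, which we give in full. Our contribution is the passage
from that lemma to the results on varying noise.

Identity \eqref{eq:column} is classical. It is one column of the
Sherman--Morrison formula \cite{SM,Hager}, and its operator version is a
basic tool in rank-one perturbation theory \cite{Simon}. Diagonal
perturbations of Gaussian models have also been studied with other targets.
Katiyar, Hoffmann and Caramanis \cite{KHC} ask how much of a tree structure
is identifiable under independent additive noise. Leonelli \cite{Leonelli}
examines which conditional independence statements survive a change of
variances. Jain, Seth and Tomar \cite{JST} vary the diagonal of a precision
matrix to characterize diminishing returns of measurements. The target here
is the posterior over several Gaussian laws observed through the same noise.

\subsection{Organization}
Section~\ref{sec:fixed} sets up the model and the criterion at one noise
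level. Section~\ref{sec:quality} proves the characterization and its
extensions. Section~\ref{sec:discussion} discusses the argument and its
scope, and Section~\ref{sec:conclusion} concludes.

\section{Information retained by energies at fixed quality}
\label{sec:fixed}
The regime $Y$ takes each value in $\{0,\ldots,K-1\}$ with a fixed positive
probability. The mode coordinates $A\in\R^r$ and the observation $Z$ satisfy
\[
 A\mid Y=k\sim\N(\mu_k,C_k),\qquad Z=A+\xi,\qquad \xi\sim\N(0,D),
\]
where $C_k\succ0$ and $\xi$ is independent of $(A,Y)$. The known noise
covariance $D\succ0$ is called the \emph{quality}. Fix a center $b\in\R^r$.
The energies are \emph{sufficient at $D$} if $\Prob(Y=\cdot\mid Z)$ is
almost surely a function of $(Z_1-b_1)^2,\ldots,(Z_r-b_r)^2$. The
\emph{centered} model has $b=0$ and all $\mu_k=0$.

Call a quantity \emph{common} if it does not depend on $k$. Write $e_i$ for
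the $i$th coordinate vector, and put
\[
 P_k=P_k(D)=(C_k+D)^{-1},\qquad h_k=P_k(\mu_k-b).
\]
In the centered model every $h_k$ is zero.

\begin{lemma}[Sign criterion; {\cite[Theorem~3.1]{HO}}]
\label{lem:sign}
The energies are sufficient at $D$ if and only if the off-diagonal entries
of $P_k$ and the vector $h_k$ are common.
\end{lemma}
\begin{proof}
With $x=z-b$, the posterior determines, and is determined by, the log odds
against regime zero,
\begin{equation}
 \ell_k(x)=c_k+(h_k-h_0)^\top x-\tfrac12x^\top(P_k-P_0)x,
 \label{eq:odds}
\end{equation}
where the $c_k$ are constants. Under the stated conditions, $\ell_k$
involves only the squares $x_i^2$. Conversely, suppose the energies are
sufficient. Since $Z$ has a positive density, $\ell_k$ is unchanged by
$x_i\mapsto-x_i$ for almost every $x$, and hence for every $x$ by
continuity. Its coefficients of $x_i$ and of $x_ix_j$, $j\ne i$, therefore
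vanish.
\end{proof}

\section{Changing quality and the required representation}
\label{sec:quality}

\subsection{The characterization for independent noise levels}
\label{sec:main}

\begin{theorem}[Uniform sufficiency; {\cite[Theorem~4.1]{HO}}]
\label{thm:main}
In the centered model with $D=\diag(d_1,\ldots,d_r)$, these four conditions
are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The energies are sufficient for all $(d_1,\ldots,d_r)$ in a nonempty
open subset of $(0,\infty)^r$.
\item The energies are sufficient for all
$(d_1,\ldots,d_r)\in(0,\infty)^r$.
\item For $i\ne j$ the entry $(C_k)_{ij}$ is common, and whenever it is
nonzero, $(C_k)_{ii}$ and $(C_k)_{jj}$ are common too.
\item Up to one permutation of the coordinates,
$C_k=\diag(v_{ki}:i\in I)\oplus C_*$ with $C_*$ common. Here $I$ is the set
of isolated vertices of the common covariance graph, which joins $i\ne j$
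when $(C_k)_{ij}\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Say that a family of matrices $(M_k)$ \emph{splits along}
$J\subseteq\{1,\ldots,r\}$ if, with the coordinates in $J$ listed first,
$M_k=\Lambda_k\oplus M_*$ with $\Lambda_k$ diagonal and $M_*$ common. Either
block may be empty. This form survives inversion and the addition or
subtraction of a fixed diagonal matrix. Hence $(C_k)$ splits along $J$ if
and only if $(P_k)$ does.

(i)$\Rightarrow$(iii). Fix $D$ in the open set, and let $J$ be the set of
$i$ for which $(P_k)_{ii}$ is not common. Given $i\in J$, choose $t>0$ so
that $D'=D+te_ie_i^\top$ is still in the open set, and put $P_k'=P_k(D')$.
Since $(C_k+D')P_ke_i=e_i+t(P_k)_{ii}e_i$, we have
\begin{equation}
 P_ke_i=\bigl(1+t(P_k)_{ii}\bigr)\,P_k'e_i .
 \label{eq:column}
\end{equation}
For $j\ne i$, the $j$th entries of $P_ke_i$ and $P_k'e_i$ are both common by
Lemma~\ref{lem:sign}. The factor relating them is not common, so both
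entries are zero. Thus the columns of $P_k$ indexed by $J$, and by symmetry
the rows, vanish off the diagonal. The remaining block is common, off the
diagonal by Lemma~\ref{lem:sign} and on it by the definition of $J$.
Therefore $(P_k)$ splits along $J$, and so does $(C_k)$. Every nonzero
off-diagonal entry of $C_k$ then lies in the common block, which gives~(iii).

(iii)$\Rightarrow$(iv). A vertex outside $I$ lies on an edge, so its
variance is common.

(iv)$\Rightarrow$(ii)$\Rightarrow$(i). For every positive diagonal $D$, the
family $(P_k)$ splits along $I$ and so has common off-diagonal entries.
Lemma~\ref{lem:sign} gives (ii), which contains (i).
\end{proof}

Openness was used only to find one increment for each coordinate, and the
size of the increment played no role. The proof therefore establishes a
stronger statement.

\begin{corollary}[A finite test]
\label{cor:finite}
Fix any positive diagonal $D$ and any $t_1,\ldots,t_r>0$. The conditions of
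Theorem~\ref{thm:main} hold if and only if the energies are sufficient at
the $r+1$ qualities $D$ and $D+t_ie_ie_i^\top$, $1\le i\le r$.\qed
\end{corollary}

\subsection{Correlated noise and nonzero means}
\label{sec:extensions}
The argument that $(P_k)$ splits along $J$ used only that the off-diagonal
precision entries are common at $D$ and at each $D'$. It applies unchanged
when $D$ is not diagonal and when the means are nonzero.

\begin{corollary}[Correlated noise; {\cite[Corollaries~4.2 and~4.3]{HO}}]
\label{cor:correlated}
Let $r\ge2$. The energies are sufficient throughout a nonempty open subset
of the positive-definite cone if and only if $C_k$ and $\mu_k$ are common.
This remains true after any fixed invertible linear change of coordinates.
\end{corollary}
\begin{proof}
Assume sufficiency, and choose $D$ in the open set so that $C_0+D$ has no
zero entry. The family $(P_k)$ splits along some $J$, and hence so does
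$(C_k+D)$. As $r\ge2$, a nonempty $J$ would produce a zero entry. So $J$ is
empty and $C_k$ is common. Then $\mu_k=b+(C_k+D)h_k$ is common by
Lemma~\ref{lem:sign}. Conversely, identical regime laws give a constant
posterior. A change of coordinates $T$ replaces $\mu_k,C_k,D$ by
$T\mu_k,TC_kT^\top,TDT^\top$, which preserves both the openness of the set
and equality between regimes.
\end{proof}

\begin{corollary}[Nonzero means; {\cite[Corollary~4.3]{HO}}]
\label{cor:means}
The energies about $b$ are sufficient on a nonempty open set of positive
diagonal qualities if and only if the covariances satisfy
Theorem~\ref{thm:main}\textup{(iv)} and $\mu_k-b$ is a common vector that
vanishes on $J=\{i:(C_k)_{ii}\text{ is not common}\}$.
\end{corollary}
\begin{proof}
By the observation above, sufficiency implies (iv), so we may assume (iv)
in both directions. Then $(C_k+D)$ and $(P_k)$ split along $J$. A family
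that splits along $J$ maps a common vector vanishing on $J$ to another such
vector. Thus $\mu_k-b$ is of this kind if and only if $h_k$ is, and
Lemma~\ref{lem:sign} proves the ``if'' part.

For the converse, $h_k$ is common by Lemma~\ref{lem:sign}, and it remains
to show that it vanishes on $J$. For $i\in J$, the entry
$(P_k)_{ii}=1/((C_k)_{ii}+d_i)$ is not common. The inner product of
\eqref{eq:column} with $\mu_k-b$ gives
$(h_k)_i=(1+t(P_k)_{ii})(h_k')_i$, where $h_k'=P_k'(\mu_k-b)$ is also
common. Hence $(h_k)_i=0$.
\end{proof}

\subsection{The quadratic features needed by a linear decoder}
\label{sec:span}
When the noise may be correlated, the increment can point in any direction.

\begin{theorem}[Full quadratic span; {\cite[Theorem~4.4]{HO}}]
\label{thm:span}
Let $C_0\ne C_1$, and let $\mathcal U$ be a nonempty open subset of the
positive-definite cone. The contrasts $P_1(D)-P_0(D)$, $D\in\mathcal U$,
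span the space $\Sym_r$ of real symmetric matrices. In particular, suppose
that for every $D\in\mathcal U$ the centered log odds have the form
$\alpha(D)+\sum_{l=1}^m w_l(D)z^\top B_lz$, with fixed $B_l\in\Sym_r$. Then
the $B_l$ span $\Sym_r$, so $m\ge r(r+1)/2$. The monomials $z_iz_j$,
$i\le j$, attain this bound.
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the span of the contrasts. Fix $D\in\mathcal U$ and
$v\in\R^r$, and put $u_k=P_k(D)v$, $a_k=v^\top u_k\ge0$ and
$D_t=D+tvv^\top$ for $t>0$. The calculation behind \eqref{eq:column} gives
$u_k=(1+ta_k)P_k(D_t)v$, and hence
\[
 P_k(D)-P_k(D_t)=P_k(D_t)\,tvv^\top P_k(D)
 =\frac{t}{1+ta_k}\,u_ku_k^\top .
\]
Subtracting the cases $k=1$ and $k=0$ and rescaling shows that
\[
 u_1u_1^\top-\frac{1+ta_1}{1+ta_0}\,u_0u_0^\top\in\mathcal S
 \qquad\text{for all small }t>0 .
\]
If $a_1\ne a_0$, two values of $t$ give different coefficients, so
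$u_0u_0^\top\in\mathcal S$. Now $a_1-a_0$ is a nonzero quadratic form in
$v$, so this holds for a dense set of $v$. Since $P_0(D)$ is invertible and
$\mathcal S$ is closed, $\mathcal S$ contains $uu^\top$ for every
$u\in\R^r$. These matrices span $\Sym_r$.

As in \cite{HO}, the decoder statement follows by comparing quadratic parts
with \eqref{eq:odds}, which places every contrast in the span of the $B_l$.
The same formula expresses the log odds through the monomials $z_iz_j$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
\subsection{Interpretation and comparison}
Identity \eqref{eq:column} has a familiar regression meaning. In regime
$k$, the regression of $Z_i$ on the other coordinates has coefficients
$-(P_k)_{ij}/(P_k)_{ii}$ and residual variance $1/(P_k)_{ii}$
\cite{Lauritzen}. Extra noise on $Z_i$ leaves the coefficients unchanged
and adds $t$ to the residual variance. Sufficiency requires the ratio of
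each coefficient to the residual variance to be common, both before and
after the addition. If the residual variances differ between regimes, this
is possible only when all the coefficients are zero.

The proof in \cite{HO} recovers covariance entries one pair at a time. It
needs the infinite-noise limit to remove the other coordinates, and rational
continuation to reach that limit from the given open set. Because the block
form is invariant under inversion, the entries need not be recovered at all.
The proof of Theorem~\ref{thm:main} stays inside the given set and uses no
continuation, noise limit, Schur complement or $2\times2$ inverse formula.
The separate continuation and large-noise arguments used in \cite{HO} for
the means and the quadratic span also become unnecessary.

\subsection{Scope}
As in the original statements, the regimes are Gaussian, the noise
covariance is known and the coordinates do not change with quality. We do
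not claim that $r+1$ is the smallest possible size of a finite test. The
three-regime information bounds and the learning bounds of \cite{HO} are
separate results and are not treated here.

\section{Conclusion}
\label{sec:conclusion}
Extra noise on one coordinate divides one precision column by a scalar. If
that scalar depends on the regime, the energies can be sufficient both
before and after only when the coordinate is isolated. Applying this once
to each coordinate proves the characterization of Hamzi and Owhadi.

\end{document}
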